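# Bid Ladders: Revert Protection When Searchers Bid Before Seeing the Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under priority ordering, a transaction commits to its fee when it is signed, but it can inspect the chain before deciding whether to revert. When reverts are cheap, a searcher can therefore submit many bids and let the state choose among them. We study this behavior in the revert protection model of Zhu, Wan, Moallemi, Robinson and Bachu, with a common value that is revealed only at execution. For any finite-mean value distribution and a positive revert penalty on the base fee, we find the unique symmetric equilibrium outcome, in which each searcher submits a randomly shifted ladder of bids. If the value has a density above the base fee and a finite moment of order greater than one, the expected number of transactions grows as the inverse square root of the penalties, and we compute the constant. The penalty rate $r_2$ on priority fees has no effect on that number when the value is known. Here it controls spam: as the number of searchers tends to infinity, the worst-case number of extra transactions caused by uncertainty is exactly $1/r_2-1$.

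## 1 Introduction and Background

A sequencer offers revert protection when it waives the fees of failed transactions. Zhu et al. [1] showed that this raises the revenue of an auction for maximal extractable value (MEV), and they identified spam as its main drawback. Their searchers know the value of the opportunity and send at most one transaction each, so heavy spam requires many searchers. But a common reason to revert is that the state of the chain is not what the sender expected. What does revert protection do to the auction when searchers plan for this?

We show that it leads each searcher to bid many times, so that two searchers are enough to generate an unbounded amount of spam.

### 1.1 Reverts as Options

Consider an arbitrage or liquidation whose value depends on an oracle update, or on a preceding block, that searchers have not yet seen. A searcher can send a transaction that says "bid 90, but revert unless the opportunity is worth at least 90." She can send similar transactions at 80, 70, and so on. The sequencer executes them from the highest bid down, and at most one succeeds. We call such a collection a *ladder*.

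Each rung of the ladder is a call option whose premium is the revert penalty. A finer ladder tracks the value more closely and beats a coarser one, but it pays more premiums.

### 1.2 Settings

As in [1], a reverted transaction pays a fraction $r_1$ of the base fee $g$ and a fraction $r_2$ of its bid. Three settings are of particular interest.

| Setting | Penalty rates | Premium on a bid $b$ |
|---|---|---|
| Priority ordering | $r_1=r_2>0$ | $r_1(g+b)$ |
| Priority ordering with MEV taxes [8] | $r_1>0,\ r_2=0$ | $r_1g$ |
| Full revert protection | $r_1=r_2=0$ | $0$ |

Our model concerns sequencers that rank transactions by a fee fixed at signing. It does not cover builders that rank them by a simulated, state-dependent payment.

### 1.3 Our Contributions

Throughout, there are $N\ge2$ risk-neutral searchers, the common value $V$ has finite mean, and $r_2<1$.

- **The symmetric equilibrium is a randomly shifted ladder.** For $r_1>0$, we construct it from one integral equation and prove that every symmetric equilibrium has the same outcome. A constant $V$ gives the equilibrium of [1].
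- **Spam obeys a square-root law.** Suppose that $V-g$ has a density $f$ on $(0,\infty)$ and a finite moment of order greater than one. As the penalty rates are scaled down with $r_1>0$, the expected number of transactions in the symmetric equilibrium is asymptotic to
$$\sqrt{\frac N{N+1}}\int_0^\infty\sqrt{\frac{f(x)}{r_1g+r_2x}}\,dx .$$
- **Asymmetric equilibria do not avoid spam.** If $V$ is bounded and $f$ is bounded away from zero on some interval, every Nash equilibrium has this order of growth. Under full revert protection, no equilibrium then has a finite expected number of transactions.
- **A penalty on priority fees caps spam for every distribution.** In the symmetric equilibrium with $r_1,r_2>0$ and $N\to\infty$, uncertainty adds at most $1/r_2-1$ transactions to the logarithmic count of [1]. This constant is sharp. MEV taxes set $r_2=0$ and remove the cap.
- **A flat submission fee alone is a costly defense.** Suppose that $r_1=0$ and searchers pay a small processing cost $c$ per transaction. Under the assumptions of the square-root law, the symmetric equilibrium loses surplus of order $\sqrt c$ when $r_2=0$. Any fixed $r_2>0$ reduces the loss to $O(c\log(1/c))$.

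### 1.4 Literature Review

We take the fee model from Zhu et al. [1], who build on the all-pay auction of Hillman and Samet [9]. Resnick [3] treats a partly contingent bid in an order flow auction as an option, with one bid per bidder. Rothkopf [6] discusses placing several bids and withdrawing the more aggressive ones after rival bids are revealed. In our game the choice depends on the value, and every unused bid has a price.

The closest equilibrium analysis is the timing game of Mazorra, Schlegel and Mamageishvili [2]. Players choose finite sets of costly probing times, and the first probe after a random arrival wins a fixed prize. They prove that the symmetric equilibrium is unique, has zero payoffs, and is generated from one random draw by a successor map. Theorem 3.1 has the same structure, and our integral equation is an analogue of their break-even condition.

The two games differ in what determines spam. In [2], the arrival distribution can be normalized away, and the expected number of probes is within one of the prize divided by the cost. Here a position is also a price, so the winner's margin is endogenous. Zero profit alone does not determine the count, and both the distribution and $r_2$ matter. A transaction may also decline the opportunity in favor of a cheaper one from the same sender. We handle this with a decomposition of best responses that applies to asymmetric equilibria as well.

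Wang et al. [4] and Wu and Öz [5] study spam under free entry and document transactions that decide on-chain whether to trade. The former also find that priority ordering can reduce spam by making early positions expensive. Finally, the integral in our square-root law is of the kind found in Zador's theorem on optimal quantization, and our passage from local to global estimates follows the pattern used there [7]. To our knowledge, the equilibrium choice of state-contingent bid ladders has not been studied.

## 2 Model

### 2.1 Auction Description

There are $N\ge2$ risk-neutral searchers and one opportunity of common value $V\ge0$, with $\mathbb EV<\infty$. Searchers know only the distribution of $V$ when they submit. The base fee is $g>0$, and the penalty rates are $r_1\in[0,1]$ and $r_2\in[0,1)$.

A *transaction* is a bid $b\ge0$ together with a Borel set $A$ of values. It is *active* if $V\in A$. Transactions execute in descending order of bid, with equal bids in uniformly random order. The first active transaction receives $V$ and pays $g+b$, and we then say that the auction *clears*. Every other transaction reverts and pays $r_1g+r_2b$.

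It is convenient to separate what is always paid from what is paid only on success. Define
$$Z=V-(1-r_1)g,\qquad x=(1-r_2)b,\qquad a=r_1g,\qquad \rho=\frac{r_2}{1-r_2}.$$
We call $x$ the *strike*. Every transaction pays the *premium*
$$\kappa(x)=a+\rho x=r_1g+r_2b,$$
and the successful one also gains $Z-x$. We write $F$ for the law of $Z$ and call its realizations *states*.

**Assumption 2.1.** $0<a<\mathbb EZ^+$.

If $\mathbb EZ^+\le a$, no transaction can make an expected profit. For constant $V$, the assumption says that $r_1>0$ and $V>g$.

### 2.2 Strategy Spaces and Payoffs

A pure strategy is any finite list of transactions, possibly empty. The sets $A$ are unrestricted. A mixed strategy selects the list using a private random seed, with activity jointly measurable in the seed and the value. Seeds are independent of each other and of $V$.

Let $S_i$ be the multiset of searcher $i$'s strikes, and write $\kappa(S_i)=\sum_{x\in S_i}\kappa(x)$. Let $\beta_i(s)$ be her highest active strike in state $s$, with $\beta_i(s)=-1$ if she has none. Her payoff is
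$$u_i=\mathbb E\big[(Z-\beta_i(Z))\,\mathbf 1\{i\text{ wins}\}-\kappa(S_i)\big].$$
The total number of submitted transactions is $\mathsf{TXs}=\sum_i|S_i|$.

## 3 Equilibrium

All proofs are in Appendix A.

### 3.1 Symmetric Equilibria

Under Assumption 2.1, let $\bar x>0$ be the unique solution of $\mathbb E(Z-x)^+=\kappa(x)$. This is the highest strike that can break even. Put
$$w(t)=\big((1-t)^+\big)^{N-1}.$$

**Theorem 3.1.** *Under Assumption 2.1, there is a unique continuous nonincreasing function $M$ on $[0,\infty)$ that vanishes on $[\bar x,\infty)$ and satisfies*
$$\int_{s>x}(s-x)\,w\big(M(x)-M(s)\big)\,dF(s)=\kappa(x)\qquad(0\le x\le\bar x).\tag{1}$$
*It is strictly decreasing on $[0,\bar x]$. Moreover:*

- *The following strategy is a symmetric Nash equilibrium. Draw $U$ uniformly from $(0,1)$. Submit one transaction at every strike $x$ with $M(x)\in\{U,U+1,U+2,\dots\}$, active exactly when $Z>x$.*
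- *In every symmetric Nash equilibrium, payoffs are zero and each searcher submits on average $M(x)$ strikes above $x$. In particular, $\mathbb E[\mathsf{TXs}]=NM(0)$. For $F$-almost every $s>0$, $\beta_i(s)$ is almost surely her highest strike below $s$ (or $-1$ if there is none), and*
$$\mathbb P(\beta_i(s)\le x)=\big(1-M(x)+M(s)\big)^+\qquad(0\le x\le s).\tag{2}$$
- *If the support of $F$ contains $[0,\bar x]$, the law of $S_i$ is also the same in every symmetric equilibrium.*

Equation (1) says that every rung breaks even on its own. The rungs are spaced one unit apart on the scale $M$, so they never take business from each other. By the time a searcher's next rung becomes active, each rival is certain to have outbid the previous one.

If $V$ is constant, (1) reads $(Z-x)(1-M(x))^{N-1}=\kappa(x)$. Then $M(0)<1$, each searcher bids at most once, and we recover the mixed equilibrium of [1].

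### 3.2 Arbitrary Equilibria

We do not classify the asymmetric equilibria, but we can bound their transaction counts. The next result does not need Assumption 2.1.

**Theorem 3.2.** *Suppose that the law of $V-g$ is at least $\phi>0$ times Lebesgue measure on an interval $[p,q]\subset[0,\infty)$ of length $\ell>0$.*

- *If $(r_1,r_2)\ne(0,0)$, every Nash equilibrium satisfies*
$$\mathbb E[\mathsf{TXs}]\ \ge\ \frac{\phi\ell}{18}\left\lfloor \ell\sqrt{\frac{\phi\,(1-r_2)}{18\,(r_1g+r_2q)}}\right\rfloor .$$
- *If $r_1=r_2=0$, there is no Nash equilibrium with $\mathbb E[\mathsf{TXs}]<\infty$.*
- *Suppose also that $V$ is bounded, and let $(r_1,r_2)=\varepsilon(\alpha_1,\alpha_2)$ with $N$, $\alpha_1>0$ and $\alpha_2\ge0$ fixed. Then $\mathbb E[\mathsf{TXs}]=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$, uniformly over Nash equilibria.*

With a known value, full revert protection has an equilibrium with just two transactions [1]. The second statement shows that arbitrarily small uniform noise in the value destroys all equilibria of that kind.

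## 4 Implications for Sequencer Design

From now on, all quantities refer to the symmetric equilibrium. We write $f$ for the density of the absolutely continuous part of the law of $V-g$.

### 4.1 Blockspace and Mempool Usage

**Theorem 4.1.** *Suppose that $\mathbb P(V>g)>0$ and $\mathbb EV^{1+\delta}<\infty$ for some $\delta>0$. Let $(r_1,r_2)=\varepsilon(\alpha_1,\alpha_2)$ with $N$, $\alpha_1>0$ and $\alpha_2\ge0$ fixed. Then*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\;\mathbb E[\mathsf{TXs}]=\sqrt{\frac N{N+1}}\int_0^\infty\sqrt{\frac{f(x)}{\alpha_1g+\alpha_2x}}\,dx<\infty .$$

To see where the formula comes from, suppose that the rungs near $x$ are a distance $h$ apart. A rung then earns about
$$f(x)\int_0^h t\,(1-t/h)^{N-1}dt=\frac{f(x)h^2}{N(N+1)}.$$
Equating this with the premium determines $h$, and the searchers together place $N/h$ rungs per unit length.

The number of searchers matters little. For $N=2$, the leading constant is already about 82% of its supremum over $N$. A sequencer therefore gains little by restricting access to a few competing searchers.

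The next theorem shows what does limit spam.

**Theorem 4.2.** *Under Assumption 2.1:*

- *$\mathbb E[\mathsf{TXs}]$ is nonincreasing in $r_2$. If $r_2>0$, then*
$$\mathbb E[\mathsf{TXs}]\le\frac N{N-1}\left(\log\frac{\mathbb EZ^+}{r_1g}+\frac1{r_2}-1\right).$$
- *As $N\to\infty$, $\mathbb E[\mathsf{TXs}]\to\log Y(0)$. Here $Y$ is the unique bounded solution of the linear equation*
$$\kappa(x)Y(x)=\int_{s>x}(s-x)\,Y(s)\,dF(s)\quad(0\le x\le\bar x),\qquad Y=1\text{ on }[\bar x,\infty).\tag{3}$$
- *If $r_2>0$, this limit satisfies*
$$0\ \le\ \log Y(0)-\log\frac{\mathbb EZ^+}{r_1g}\ \le\ \frac1{r_2}-1 .$$
*For each fixed $g,r_1,r_2$, both bounds are sharp over distributions of $V$.*

For constant $V$, the term $\log(\mathbb EZ^+/(r_1g))$ equals $\log(1+(V-g)/(r_1g))$, which is the limit found in [1]. The last statement therefore measures the spam due to uncertainty. At the rates of 10–20% that [1] reports for typical swaps, the cap is between four and nine transactions.

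When $F$ has a density, (3) is the linear differential equation $(\kappa Y)''=F'Y$. For example, if $Z$ is uniform on $[0,B]$ and $r_2=0$, it gives
$$\lim_{N\to\infty}\mathbb E[\mathsf{TXs}]=\log\big(\cosh t+\sqrt2\sinh t\big),\qquad t=\sqrt{B/a}-\sqrt2 .$$

### 4.2 Auction Revenue and MEV Taxes

With MEV taxes, $r_2=0$ and the winning bid goes to the application. Call this amount $\mathsf{AppRevenue}$, and let $W=\mathbb E(V-g)^+$.

**Theorem 4.3.** *Under Assumption 2.1:*

- *Expected total payments equal $\mathbb E[V;\text{ the auction clears}]$. Also, $\mathbb E[Z^+;\text{ the auction does not clear}]\le a$.*
- *If $r_2=0$, then $\big|W-\mathbb E[\mathsf{AppRevenue}]-a\,\mathbb E[\mathsf{TXs}]\big|\le a$. If $V$ also satisfies the conditions of Theorem 4.1, then as $r_1\to0$,*
$$\mathbb E[\mathsf{AppRevenue}]=W-\sqrt{\frac{N\,r_1g}{N+1}}\int_0^\infty\sqrt{f(x)}\,dx+o(\sqrt{r_1}).$$

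Searchers still dissipate all of their rent, but more of it is paid through reverts. With a known value, the application's shortfall is $O(r_1)$ for fixed $N$. With a density above the base fee, it is of order $\sqrt{r_1}$. To leading order, the shortfall goes to whoever collects base fees.

### 4.3 Discussion: Protecting the Priority Fee

Take $N=2$, $g=0.01$, $r_1=0.1$, and $V-g$ uniform on $[0,100]$. If searchers saw $V$ before bidding, they would send at most two transactions. When they do not, ordinary priority ordering ($r_2=0.1$) produces fewer than 40 on average, by Theorem 4.2. An MEV tax ($r_2=0$) raises the average to between 256 and 263, by Lemma A.4.

An application that adopts an MEV tax can thus impose a large processing load on the chain. This externality is absent when the value is known.

## 5 Extensions

Suppose that processing a transaction costs the sequencer $c>0$. Zhu et al. [1] recommend passing this cost to searchers as a flat fee and otherwise protecting reverts fully. We keep the flat fee and $r_1=0$, and ask whether $r_2$ should also be zero.

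This is the game of Section 2 with $a=c$ and $Z=V-g$. Define
$$\mathsf{Surplus}=\mathbb E[V-g;\text{ the auction clears}]-c\,\mathbb E[\mathsf{TXs}].$$
Since searchers earn zero, this is also the expected revenue from priority fees.

**Theorem 5.1.** *Let $r_1=0$ and $0<c<W$.*

- *If $r_2=0$ and $\mathbb EV^{1+\delta}<\infty$ for some $\delta>0$, then as $c\to0$,*
$$W-\mathsf{Surplus}=\sqrt{\frac{Nc}{N+1}}\int_0^\infty\sqrt{f(x)}\,dx+o(\sqrt c).$$
- *If $r_2>0$, then*
$$W-\mathsf{Surplus}\le c+\frac{Nc}{N-1}\left(\log\frac Wc+\frac1{r_2}-1\right).$$
- *As $r_2\to1$, $\mathsf{Surplus}$ converges to $\max_{p\in[0,1]}\{(1-p^N)W-cN(1-p)\}$. No symmetric profile of independent strategies yields more surplus, under any fee rule.*

The flat fee sets the right incentive to enter. It does too little to discourage further rungs, which mostly take the opportunity from a rival without creating surplus. A penalty on the bid discourages those rungs. A sequencer that faces uncertain values and small processing costs thus has a reason to keep charging priority fees on reverts, even when it waives the base fee.

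## References

1. B. Z. Zhu, X. Wan, C. C. Moallemi, D. Robinson, B. Bachu. Quantifying the value of revert protection. arXiv:2410.19106, 2024.
2. B. Mazorra, C. Schlegel, A. Mamageishvili. Timing games: Probabilistic backrunning and spam. arXiv:2602.22032, 2026.
3. M. Resnick. Contingent fees in order flow auctions. arXiv:2304.04981, 2023.
4. W. Wang, A. Saraf, L. Heimbach, K. Babel, F. Zhang. Blockspace under pressure: An analysis of spam MEV on high-throughput blockchains. arXiv:2604.00234, 2026.
5. F. Wu, B. Öz. To wait or to probe: Arbitrage competition on high-throughput blockchains. arXiv:2606.00720, 2026.
6. M. H. Rothkopf. On auctions with withdrawable winning bids. *Marketing Science* 10(1), 1991.
7. S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer, 2000.
8. D. Robinson, D. White. Priority is all you need. Paradigm, 2024.
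9. A. L. Hillman, D. Samet. Dissipation of contestable rents by small numbers of contenders. *Public Choice* 54, 1987.
10. A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 1955.

## A Proofs

### A.1 Best Responses in Any Equilibrium

Fix a Nash equilibrium, not necessarily symmetric. We allow $a=0$ in this subsection. Define
$$H_j(x|s)=\mathbb P(\beta_j(s)\le x),\qquad G_i(x|s)=\prod_{j\ne i}H_j(x|s),\qquad \pi_i(x,s)=(s-x)^+G_i(x|s).$$
For a finite multiset $S$ of strikes, let
$$y_i(S,s)=\max_{x\in S}\pi_i(x,s),\qquad \Pi_i(S)=\int y_i(S,s)\,dF(s)-\kappa(S),$$
where the empty maximum is zero.

Let $\gamma_i(s)$ be the expectation of $(s-\beta_i(s))\mathbf 1\{i\text{ wins}\}$ given $i$'s seed and $Z=s$. It is zero if $\beta_i(s)=-1$, and at most $\pi_i(\beta_i(s),s)$ otherwise. Hence $\gamma_i(s)\le y_i(S_i,s)$. Call $s$ *regular* if equality holds almost surely for every $i$.

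**Lemma A.1.** *We have $\Pi_i(S)\le u_i$ for every $S$, and $\Pi_i(S_i)=u_i$ almost surely. $F$-almost every state is regular. In a regular state $s$, almost surely no active strike exceeds $s$.*

*Proof.* Given $S$ and $\eta>0$, searcher $i$ can submit the strikes $S+\eta$. In state $s$, she picks the smallest maximizer $x\in S$ of $\pi_i(x,s)$ and activates only $x+\eta$, provided that $s>x+\eta$. This gains at least $y_i(S,s)-\eta$ and costs $\kappa(S)+\rho\eta|S|$. Letting $\eta\to0$ gives $u_i\ge\Pi_i(S)$. Therefore
$$u_i=\mathbb E\Big[\int\gamma_i\,dF-\kappa(S_i)\Big]\le\mathbb E\,\Pi_i(S_i)\le u_i .$$
Both inequalities are equalities. With Fubini's theorem, this proves all but the last claim.

If an active strike exceeded $s$ with positive probability, so would the winning strike. Some $\gamma_j(s)$ would then be negative with positive probability, which is impossible in a regular state. ∎

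The main step is to split a best response at a level $z\ge0$. Define
$$L_i(z)=\sup_S\Big\{\int_{s\le z}y_i(S,s)\,dF(s)-\kappa(S)\Big\},\qquad R_i(z)=\sup_{S\subset[z,\infty)}\Pi_i(S).$$
These are the best payoffs available from low states and from high strikes, respectively. Both are nonnegative, and $L_i(0)=0$. Call $z$ a *cut* for $i$ if $u_i\le L_i(z)+R_i(z)$.

**Lemma A.2.** *Every $z\ge0$ is a cut for all searchers except at most one. If $z$ is a cut for $i$, then*
$$L_i(z')-L_i(z)\le\int_{(z,z']}(s-z)\,dF(s)\qquad\text{for all }z'>z.\tag{4}$$

*Proof.* We first prove (4). For any $S$ and any $S'\subset[z,\infty)$,
$$y_i(S\cup S',s)\ge y_i(S,s)\mathbf 1\{s\le z'\}+y_i(S',s)\mathbf 1\{s>z'\},\qquad y_i(S',s)\le(s-z)^+ .$$
By Lemma A.1, $u_i\ge L_i(z')+R_i(z)-\int_{(z,z']}(s-z)\,dF$. At a cut, this gives (4).

Now fix $z$. Let $X_j$ be searcher $j$'s highest strike below $z$, or $-1$ if she has none. Let $D_j=\{x:\mathbb P(X_j\le x)>0\}$. These sets are nested half-lines, and $X_j\in D_j$ almost surely. Choose $k$ with the smallest $D_k$. We show that $z$ is a cut for every $i\ne k$.

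If $\mathbb P(X_i=-1)>0$, then $u_i\le R_i(z)$ by Lemma A.1, and we are done. Otherwise $\lambda=\inf D_i\ge0$, and both $X_i$ and $X_k$ lie in $D_i\cap[0,z)$ almost surely. Choose $x_n\in D_i$ decreasing to $\lambda$, with $x_n=\lambda$ for all $n$ if $\lambda\in D_i$. Define
$$e_n(s)=\mathbb E\big[\gamma_i(s)\mathbf 1\{\beta_i(s)<z\}\ \big|\ X_i\le x_n\big].$$

We claim that $e_n(s)\to0$ for every regular $s>z$. On the conditioning event, $\beta_i(s)<z$ implies $\beta_i(s)\le x_n$. Thus $0\le e_n(s)\le s\,G_i(x_n|s)$, and $e_n(s)=0$ if $H_i(x_n|s)=0$. By right continuity, the claim can fail only if $G_i(\lambda|s)>0$ and $H_i(x_n|s)>0$ for all $n$.

Suppose that this is the case. Then $H_j(x|s)>0$ for all $j$ and all $x\in D_i$. By regularity, almost surely
$$\gamma_k(s)\ge\pi_k(X_k,s)>0,\qquad s\,G_i(\beta_i(s)|s)\ge\gamma_i(s)\ge(s-z)G_i(\lambda|s)>0 .$$
Let $\underline\beta$ be the essential infimum of $\beta_i(s)$. The second chain and right continuity give $G_i(\underline\beta|s)>0$. Hence $\beta_k(s)\le\underline\beta$ with positive probability. On that event, $k$ can beat $i$ only through a tie, which she loses with positive probability. Since $\gamma_k(s)>0$, we get $\gamma_k(s)<\pi_k(\beta_k(s),s)\le y_k(S_k,s)$. This contradicts regularity and proves the claim.

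Finally, split $S_i$ into the strikes $S^-$ below $z$ and the remaining strikes $S^+$. Almost surely,
$$u_i\le\Big(\int_{s\le z}y_i(S^-,s)\,dF-\kappa(S^-)\Big)+\Pi_i(S^+)+\int_{s>z}\gamma_i(s)\mathbf 1\{\beta_i(s)<z\}\,dF .$$
Conditioning on $X_i\le x_n$ gives $u_i\le L_i(z)+R_i(z)+\int_{s>z}e_n\,dF$. The integral tends to zero by dominated convergence. ∎

### A.2 Proof of Theorem 3.1

Write $\Phi_M(x)$ for the left side of (1).

**Lemma A.3.** *Let $a>0$. Let $M_1,M_2\ge0$ be continuous, nonincreasing and compactly supported on $[0,\infty)$. If $\Phi_{M_1}\ge\kappa$ on the support of $dM_1$ and $\Phi_{M_2}\le\kappa$ everywhere, then $M_1\le M_2$. The same holds with $w(t)$ replaced by $w(\theta t)$ for any $\theta>0$.*

*Proof.* Otherwise $M_1-M_2$ has a positive maximum. Let $x$ be its largest maximizer. For all $s>x$,
$$M_1(x)-M_1(s)>M_2(x)-M_2(s)\ge0,$$
so $x$ is in the support of $dM_1$. The kernel is strictly decreasing wherever it is positive. Hence $0<\kappa(x)\le\Phi_{M_1}(x)<\Phi_{M_2}(x)\le\kappa(x)$, a contradiction. ∎

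**Solving the equation.** Let $\overline M(x)=(1+(\bar x-x)/a)\mathbf 1\{x<\bar x\}$. The nonincreasing functions $M$ with $0\le M\le\overline M$ form a complete lattice. For such an $M$ and for $x,m\ge0$, put
$$\Psi_M(x,m)=\int_{s>x}(s-x)\,w(m-M(s))\,dF(s).$$
This is continuous in $(x,m)$ and nondecreasing in $M$. It is strictly decreasing in each of $x$ and $m$ wherever it is positive, and it vanishes for large $m$.

For $x\le\bar x$, we have $\Psi_M(x,0)\ge\mathbb E(Z-x)^+\ge\kappa(x)$, with equalities at $\bar x$. So $\Psi_M(x,m)=\kappa(x)$ has a unique root $m=(\mathcal TM)(x)\ge0$. The root is continuous and strictly decreasing in $x$, and it is zero at $\bar x$. Extend it by zero beyond $\bar x$. The map $\mathcal T$ preserves order.

If $x<\bar x$ and $s\ge x+a$, then $\overline M(x)-\overline M(s)\ge1$. It follows that $\Psi_{\overline M}(x,\overline M(x))\le a\le\kappa(x)$, so $\mathcal T\overline M\le\overline M$. Thus $\mathcal T$ is an order-preserving map of a complete lattice into itself, and it has a fixed point by Tarski's theorem [10].

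The fixed point is continuous, is strictly decreasing on $[0,\bar x]$, and solves (1). Every solution has $\Phi_M(x)=\mathbb E(Z-x)^+\le\kappa(x)$ for $x\ge\bar x$, so Lemma A.3 gives uniqueness.

**Verifying the equilibrium.** Suppose that all rivals use the stated strategy. For $s>x$, a rival has no strike in $(x,s)$ exactly when $U+\mathbb Z$ misses $(M(s),M(x))$. This gives (2), and ties have probability zero. Hence
$$\pi_i(x,s)=(s-x)^+\,w(M(x)-M(s)).$$
Any pure strategy with strikes $S$ earns at most $\sum_{x\in S}(\Phi_M(x)-\kappa(x))\le0$.

In one of the stated ladders, only the highest rung below $s$ can have $\pi_i(x,s)>0$, since all lower rungs have $M(x)-M(s)\ge1$. The ladder therefore earns exactly $\sum_{x\in S}(\Phi_M(x)-\kappa(x))=0$.

**Zero payoffs.** Take any symmetric equilibrium, and drop the subscripts. By Lemma A.2 and symmetry, every $z$ is a cut. Summing (4) over a partition of $[0,z]$ of mesh $\eta$ gives $L(z)\le\eta$. Hence $L\equiv0$. Letting $z\to\infty$ shows that $\Pi\le0$, so $u=0$.

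The equilibrium multiset $S$ therefore satisfies, almost surely,
$$0=\Pi(S)\le\sum_{x\in S}\Pi(\{x\})\le0 .$$
This has two consequences. First, almost surely $\Pi(\{x\})=0$ for all $x\in S$. Second, for $F$-almost every $s$, almost surely at most one element of $S$ has $\pi(x,s)>0$. Call a regular state with this second property *good*.

**The active strike.** Suppose that $\mathbb P(x\in S)>0$ for some fixed $x$. Then $\int\pi(x,s)\,dF=\kappa(x)>0$, so $\pi(x,s)>0$ in some good state $s$. In that state, $\beta(s)=x$ almost surely on $\{x\in S\}$. All searchers then tie at $x$ with positive probability, which contradicts regularity. So no fixed strike is used with positive probability.

Fix a good state $s>0$. As for any random variable and its distribution function, $H(\beta(s)|s)>0$ almost surely. A strike $x\in S\cap(\beta(s),s)$ would therefore have $\pi(x,s)>0$. Regularity would then give $\gamma(s)>0$, so $\beta(s)$ would be a second strike with positive $\pi$. Thus almost surely there is no such $x$. Also, almost surely $s\notin S$ and no active strike exceeds $s$. Hence $\beta(s)$ is the highest strike below $s$, or $-1$ if there is none.

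**Identifying the outcome.** Let $\widetilde M(x)=\mathbb E|S\cap(x,\infty)|$. It is finite because $a\,\mathbb E|S|\le\mathbb EZ^+$. It is continuous because no fixed strike has positive probability. It vanishes on $[\bar x,\infty)$ because $\Pi(\{x\})<0$ for $x>\bar x$.

For good $s>x\ge0$,
$$H(x|s)=\mathbb P(S\cap(x,s)=\emptyset)\ge1-\widetilde M(x)+\widetilde M(s).$$
If $H(x|s)>0$, every strike in $(x,s)$ has positive $\pi$. There is then at most one such strike, so equality holds. In either case, (2) holds with $\widetilde M$ in place of $M$.

It follows that $\Pi(\{x\})=\Phi_{\widetilde M}(x)-\kappa(x)$. This function is continuous and nonpositive. It vanishes $d\widetilde M$-almost everywhere, and hence on the support of $d\widetilde M$. Applying Lemma A.3 in both directions gives $\widetilde M=M$.

**The law of the ladder.** If the support of $F$ contains $[0,\bar x]$, choose a countable set of good states that is dense there. Consider the intervals $(x,s)$ with endpoints in this set. By the previous step, almost surely each contains at most one strike if $M(x)-M(s)<1$, and at least one otherwise.

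The points of $M(S)\subset(0,M(0))$ are therefore at least one unit apart and leave no gap longer than one unit. So $M(S)$ is the intersection of $(0,M(0))$ with a translate of $\mathbb Z$, and it is determined by its point in $(0,1]$, if any. Its intensity is Lebesgue measure, which determines the law of that point. ∎

### A.3 Proof of Theorem 3.2

**Lower bound.** On $[p+a,q+a]$, the measure $F$ is at least $\phi$ times Lebesgue measure, and $\kappa\le\bar\kappa:=(r_1g+r_2q)/(1-r_2)$. Let $J\ge1$ be an integer with $18\bar\kappa J^2\le\phi\ell^2$. Put $d=\ell/(3J)$, so that $\phi d^2\ge2\bar\kappa$.

Divide the interval into $J$ windows of length $3d$. Fix a window $(z_0,z'']$. Let $m$ be its $F$-mass, and let $n$ be the expected total number of strikes in it. We may assume that $n$ is finite.

Each of $z_0$, $z_0+d$ and $z_0+2d$ is a cut for searcher 1 or searcher 2. So two of them, $z<z'$, are cuts for the same searcher $i$. Let $Q=\int_{(z,z'']}(s-z)\,dF\le3dm$. Applying (4) twice gives
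$$L_i(z'')-L_i(z)\le Q-(z'-z)F((z',z''])\le Q-\phi d^2 .$$

In a regular state $s\in(z,z'']$, a rival can outbid $z$ only with a strike in the window, so $G_i(z|s)\ge1-n$. Adding the strike $z$ to the candidates in the definition of $L_i(z)$ gives
$$L_i(z'')-L_i(z)\ge(1-n)Q-\bar\kappa .$$
Hence $nQ\ge\phi d^2/2$, and so $n\ge\phi d/(6m)$.

The masses of the windows sum to at most one, so their reciprocals sum to at least $J^2$. Therefore
$$\mathbb E[\mathsf{TXs}]\ge\phi dJ^2/6=\phi\ell J/18 .$$
The largest admissible $J$ gives the first statement, which is trivial if there is none. If $\bar\kappa=0$, every $J$ is admissible, which gives the second.

**Upper bound.** Suppose that $V\le B$, and let $\Gamma=\{B/J,2B/J,\dots,B\}$ for any integer $J\ge1$. Rounding strikes up to $\Gamma$ shows that $y_i(\Gamma,s)\ge y_i(S_i,s)-B/J$ for $s\le B$. Since $\Pi_i(\Gamma)\le\Pi_i(S_i)$ almost surely,
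$$a|S_i|\le B/J+J\kappa(B).$$
Taking $J=\lceil\varepsilon^{-1/2}\rceil$ gives $|S_i|=O(\varepsilon^{-1/2})$. ∎

### A.4 Proof of Theorem 4.1

Let $\nu=N(N+1)$, so that $\int_0^\infty t\,w(\sigma t)\,dt=1/(\nu\sigma^2)$ for $\sigma>0$.

**Lemma A.4.** *Let $0\le p<q$, $\ell=q-p$ and $\Delta=M(p)-M(q)$. Then*
$$\Delta\le1+\sqrt{\ell\,F((p,q])/a}.\tag{5}$$
*For $\phi\ge0$, let $e$ be $\ell$ times the total variation of $F-\phi\,\mathrm{Leb}$ on $(p,q]$. If $e<a$, then*
$$\ell\sqrt{\frac{\phi}{\nu(\kappa(q)+e)}}-1\ \le\ \Delta\ \le\ \ell\sqrt{\frac{\phi}{\nu(\kappa(p)-e)}}+1.\tag{6}$$

*Proof.* If $M(x)-M(x')=1$, then (1) gives $a\le(x'-x)F((x,x'])$. The interval $(p,q]$ contains $\lfloor\Delta\rfloor$ disjoint intervals of this kind. Taking square roots, summing and applying the Cauchy–Schwarz inequality proves (5).

For the upper bound in (6), take $\sigma>0$ with $\phi/(\nu\sigma^2)+e<\kappa(p)$. Let $x$ maximize $M(x)+\sigma x$ on $[p,q]$. Then $M(x)-M(s)\ge\sigma(s-x)$ for $s\in[x,q]$. If $M(x)-M(q)>1$, then $x<\bar x$ and states above $q$ contribute nothing to (1). This would give $\kappa(x)\le\phi/(\nu\sigma^2)+e$, a contradiction. Hence
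$$M(p)\le M(x)+\sigma(x-p)\le M(q)+1+\sigma\ell .$$

For the lower bound, we may assume that $\phi>0$. Take $\sigma>0$ with $\phi/(\nu\sigma^2)-e>\kappa(q)$. Let $x$ minimize $M(x)+\sigma x$ on $[p,q]$. Then $M(x)-M(s)\le\sigma(s-x)$ for $s\in[x,q]$. If $x\le q-1/\sigma$, then $\kappa(x)\ge\Phi_M(x)\ge\phi/(\nu\sigma^2)-e$, a contradiction. Hence
$$M(p)\ge M(x)+\sigma(x-p)\ge M(q)+\sigma\ell-1 .$$
Optimizing over $\sigma$ in each case proves (6). ∎

Assumption 2.1 holds for small $\varepsilon$. Let $F_0$ be the law of $V-g$, so that $F$ is $F_0$ shifted by $a$. Put $\kappa_0(x)=\alpha_1g+\alpha_2x$. Then $a=\varepsilon\kappa_0(0)$, and $\kappa(a+x)/\varepsilon\to\kappa_0(x)$ uniformly on bounded sets. By (5), $M(0)-M(a)\le2$, so it suffices to estimate $M(a)$.

**A bounded range.** Fix $B,K>0$ and $0<\eta<\kappa_0(0)$. Divide $(0,B]$ into $\lceil B/(K\sqrt\varepsilon)\rceil$ intervals $I_j$ of equal length $\ell\le K\sqrt\varepsilon$. Let $\phi_j$ be the average of $f$ on $I_j$, and let $d_j$ be the total variation of $F_0-\phi_j\mathrm{Leb}$ there. Call $I_j$ *bad* if $d_j/\ell>\eta/K^2$.

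By the Lebesgue differentiation theorem for measures, for almost every point the ratio $d_j/\ell$ of the interval containing it tends to zero. So the total length $\tau$ of the bad intervals tends to zero. The step function with values $\phi_j$ converges to $f$ in $L^1(0,B)$, and hence its square root converges to $\sqrt f$ in $L^2(0,B)$.

Apply (5) to $a+I_j$ when $I_j$ is bad. Otherwise apply (6), with $e=\ell d_j\le\eta\varepsilon$. Sum over $j$ and multiply by $\sqrt\varepsilon$. The terms $\pm1$ contribute at most $B/K+o(1)$ in absolute value. The square roots from (5) contribute at most $\sqrt{\tau/\kappa_0(0)}\to0$, by the Cauchy–Schwarz inequality. Every limit point of $\sqrt\varepsilon\,(M(a)-M(a+B))$ therefore lies between
$$\int_0^B\sqrt{\frac f{\nu(\kappa_0+\eta)}}\,dx-\frac BK\qquad\text{and}\qquad\int_0^B\sqrt{\frac f{\nu(\kappa_0-\eta)}}\,dx+\frac BK .$$
Letting $K\to\infty$ and $\eta\to0$ shows that the limit exists and equals $\int_0^B\sqrt{f/(\nu\kappa_0)}\,dx$.

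**The tail.** Take $B=2^m$, and apply (5) to the intervals $a+(2^j,2^{j+1}]$ with $j\ge m$ and $2^j<\bar x$. Since
$$a\le\mathbb E(Z-\bar x)^+\le\bar x^{-\delta}\,\mathbb EV^{1+\delta},$$
there are $O(\log(1/\varepsilon))$ such intervals. By Markov's inequality,
$$\limsup_{\varepsilon\to0}\sqrt\varepsilon\,M(a+2^m)\le\sum_{j\ge m}\sqrt{\frac{2^j\,\mathbb P(V>2^j)}{\kappa_0(0)}}=O(2^{-m\delta/2}).$$
By the Cauchy–Schwarz inequality, the same sum bounds $\int_{2^m}^\infty\sqrt{f/\kappa_0}\,dx$. Let $m\to\infty$ and multiply by $N$. ∎

### A.5 Proof of Theorem 4.2

**Monotonicity.** Raising $r_2$ raises $\kappa$ and leaves $F$ unchanged. By Lemma A.3, $M$ weakly decreases.

**The cap.** Put $T_N=(N-1)M$ and $Y_N=e^{T_N}$. The function $T_N$ solves (1) with the kernel
$$w_N(t)=\Big(\big(1-\tfrac t{N-1}\big)^+\Big)^{N-1}.$$
For $t\ge0$, these kernels increase with $N$ to $e^{-t}$. Hence
$$\kappa(x)Y_N(x)\le\int_{s>x}(s-x)\,Y_N(s)\,dF(s)\qquad(0\le x\le\bar x).\tag{7}$$
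Suppose that $\rho>0$, and let $h=\kappa Y_N$. We have $s\le\kappa(s)/\rho$, and $Y_N=1$ above $\bar x$. So (7) gives
$$h(x)\le\mathbb EZ^++\frac1\rho\int_{(x,\bar x]}h\,dF .$$
The function $h$ is bounded on $[0,\bar x]$, and $n$ independent draws from $F$ are strictly increasing with probability at most $1/n!$. Iterating the inequality therefore gives
$$aY_N(0)=h(0)\le\mathbb EZ^+\sum_{n\ge0}\frac{\rho^{-n}}{n!}=e^{1/\rho}\,\mathbb EZ^+ .\tag{8}$$
The first statement follows, because $1/\rho=1/r_2-1$ and $\mathbb E[\mathsf{TXs}]=\frac N{N-1}\log Y_N(0)$.

**The limit.** Now allow $\rho\ge0$. Lemma A.3 with the kernel $w_{N+1}$ gives $T_N\le T_{N+1}$. Splitting the integral in (7) at $x+a/2$ gives
$$aY_N(x)\le\tfrac a2Y_N(x)+\mathbb EZ^+\cdot Y_N(x+a/2)\qquad(0\le x\le\bar x).$$
Iterating this at most $\lceil2\bar x/a\rceil$ times bounds $Y_N(0)$ independently of $N$. So $Y_N$ increases to a bounded function $Y$. Dominated convergence in (1) shows that $Y$ solves (3).

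The difference $D$ of two bounded solutions satisfies $a|D(x)|\le\int_{s>x}(s-x)|D(s)|\,dF$. If $D$ vanishes on $[t,\infty)$, then $\sup_{x\ge(t-a/2)^+}|D(x)|$ is at most half of itself, and hence zero. Starting from $t=\bar x$, finitely many such steps give $D=0$.

**Sharpness.** Since $Y\ge1$, equation (3) gives $aY(0)\ge\mathbb EZ^+$. Equality holds for constant $V$, because then $Z>\bar x$. The upper bound is the limit of (8).

To approach the upper bound, fix $n\ge2$ and let $Z$ be uniform on the points $z_j=\Lambda^j$, $1\le j\le n$, with $\Lambda\to\infty$. For large $\Lambda$, we have $\bar x=(z_n-na)/(1+n\rho)\in(z_{n-1},z_n)$. Put
$$Q_j=\frac1n\sum_{i\ge j}z_iY(z_i).$$
Then $Q_n=z_n/n\sim\mathbb EZ$ and $Q_1=aY(0)$. For $j<n$, equation (3) at $z_j$ gives $\rho z_jY(z_j)\sim Q_{j+1}$, so $Q_j/Q_{j+1}\to1+1/(n\rho)$. Thus
$$\frac{aY(0)}{\mathbb EZ^+}\longrightarrow\Big(1+\frac1{n\rho}\Big)^{n-1},$$
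which tends to $e^{1/\rho}$ as $n\to\infty$. ∎

### A.6 Proof of Theorem 4.3

Let $C$ be the event that the auction clears. Payoffs are zero, so expected payments equal $\mathbb E[V;C]$. By (2), and by (1) at $x=0$,
$$\mathbb E[Z^+;C^c]=\int_{s>0}s\,\big((1-M(0)+M(s))^+\big)^N\,dF(s)\le\Phi_M(0)=a.\tag{9}$$

If $r_2=0$, strikes equal bids and every premium is $a$. Also, $Z>0$ almost surely on $C$. Zero payoffs then give
$$\mathbb E[\mathsf{AppRevenue}]=\mathbb EZ^+-\mathbb E[Z^+;C^c]-a\,\mathbb E[\mathsf{TXs}].$$
The second statement follows from (9), the bounds $W\le\mathbb EZ^+\le W+a$, and Theorem 4.1. ∎

### A.7 Proof of Theorem 5.1

The proofs of Theorems 3.1 and 4.2, of Lemma A.4 and of (9) use only $F$ and $\kappa$. They therefore apply with $a=c$ and $Z=V-g$. The proof of Theorem 4.1 applies with $\varepsilon=c$, $\kappa_0\equiv1$ and no shift.

By (9), $W-\mathsf{Surplus}$ lies between $c\,\mathbb E[\mathsf{TXs}]$ and $c\,\mathbb E[\mathsf{TXs}]+c$. This proves the first two statements.

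As $r_2\to1$, we have $\bar x\le W/\rho\to0$. Equation (1) at zero gives
$$c=w(M(0))\,\mathbb E[Z;Z>\bar x]+O(\bar x).$$
Hence $M(0)\to1-p^*$, where $p^*=(c/W)^{1/(N-1)}$. The integral in (9) tends to $(p^*)^NW$, so
$$\mathsf{Surplus}\to(1-(p^*)^N)W-cN(1-p^*).$$
The function $p\mapsto(1-p^N)W-cN(1-p)$ is concave and has derivative zero at $p^*$, so this limit is its maximum.

Finally, suppose that each searcher independently submits nothing with probability $p$. Under any fee rule, the expected net value captured is at most $(1-p^N)W$. The expected processing cost is at least $cN(1-p)$. The surplus is therefore at most the stated maximum. ∎
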